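# The Oracle Complexity of Estimating Riesz Representers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known guarantees for estimating a Riesz representer over a general function space depend on two critical radii: $\delta_1$, of the test functions, and $\delta_2$, of their image under the moment. We determine how far these guarantees can be improved when the space is accessed through an optimization oracle with budget $T$. For bounded, correctly specified convex spaces and mean-squared continuity constant $M$, the minimax error, in the worst case over functionals and spaces, is of order
$$\delta_1+M\min\{\delta_1,\delta_2\}+\min\Big\{\delta_2,\ \delta_1^2\sqrt{n/\log T}\Big\}.$$
This holds for every $T\ge n^4$, provided the smaller radius lies between a constant multiple of $\sqrt{\log(n)/n}$ and $M^{-2}$. The upper bound uses a new adversarial estimator whose test functions are least squares fits to random signs. Without convexity, the full term $\delta_2$ is unavoidable until $T$ is exponential in $n\delta_1^2$. As a consequence, there are models in which a linear functional can be estimated at the root-$n$ rate, but not with a polynomial oracle budget.

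## 1 Introduction

Let $\theta(g)=\mathbb E[m(Z;g)]$ be a linear functional. Its Riesz representer is the function $a_0$ for which
$$\theta(g)=\mathbb E[a_0(X)\,g(X)].$$
An estimate of $a_0$ is what turns a machine-learned regression into a debiased estimate of a causal parameter.

Chernozhukov, Newey, Singh and Syrgkanis [10] estimate $a_0$ over an arbitrary space $\mathcal A$ by a min-max criterion with test functions $\mathcal F=\{r(a-a'):a,a'\in\mathcal A,\ r\in[0,1]\}$. For bounded classes and $a_0\in\mathcal A$, they prove
$$\|\hat a-a_0\|_2=O\big(M^2\max\{\delta_1,\delta_2\}\big).$$
Here $M$ is the mean-squared continuity constant, $\delta_1$ is the critical radius of $\mathcal F$, and $\delta_2$ is the critical radius of $m\circ\mathcal F=\{m(\cdot;f):f\in\mathcal F\}$.

The second radius has no counterpart in bounded regression, and it looks redundant. Mean-squared continuity maps a net of $\mathcal F$ to a net of $m\circ\mathcal F$, so an estimator that works on a net should not need it. However, nets are exponentially large, whereas the appeal of the method in [10] is that it only needs to *optimize* over the space. We ask whether an estimator that only optimizes can avoid $\delta_2$.

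We let the estimator solve adaptively chosen optimization problems over $\mathcal A$, with arbitrary losses, of total size $T$. Write $\underline\delta=\min\{\delta_1,\delta_2\}$ and suppose that $n\underline\delta^2\gtrsim\log n$ and $M^2\underline\delta\le1$. For bounded classes with $a_0\in\mathcal A$, Theorem 4 gives the following minimax errors, up to universal constants.

| Space $\mathcal A$ | Budget | Minimax error |
|---|---|---|
| convex | $T\ge n^4$ | $\delta_1+M\underline\delta+\min\{\delta_2,\ \delta_1^2\sqrt{n/\log T}\}$ |
| arbitrary | $n^4\le T\le e^{cn\delta_1^2}$ | $\delta_1+M\underline\delta+\delta_2$ |
| arbitrary | $T\ge e^{Cn\delta_1^2}$ | $\delta_1+M\underline\delta$ |

Thus $M$ need only multiply the smaller radius, and a large $\delta_2$ is a computational obstacle rather than a statistical one. Convexity removes part of the obstacle at polynomial cost. What remains decays only as $1/\sqrt{\log T}$.

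The lower bounds rest on no complexity-theoretic conjecture. They are worst-case statements over functionals and over spaces given by an oracle. We do not claim them for a particular functional, such as the average treatment effect under overlap, or for algorithms that use an explicit description of $\mathcal A$.

### 1.1 Applications: Consistency and Debiasing

**Consistency without a bound on $\delta_2$.** Suppose that $M=1$ and $\delta_1=n^{-\alpha}$ with $0<\alpha<1/2$, and that $m\circ\mathcal F$ is bounded but its complexity is unrestricted. With unlimited computation the rate is $n^{-\alpha}$. With a polynomial budget, uniform consistency over convex spaces is possible exactly when $\alpha\ge1/4$, and the rate is then $n^{1/2-2\alpha}/\sqrt{\log n}$. Over arbitrary spaces it is never possible (Corollary 5).

**Debiased estimation.** Suppose that $\delta_1\le\delta_2$ and that a pilot regression has error $r_g\le\delta_1$. Debiasing leaves a bias of order $r_g\delta_2$. Over arbitrary spaces, no estimator of the scalar parameter improves on this term with budget $e^{cn\delta_1^2}$, although a larger budget reduces it to $r_g\delta_1$ (Theorem 6).

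### 1.2 Related Work

**Direct estimation of Riesz representers.** Our starting point is Corollary 2 of [10]. For Riesz regression, [7] improve the bound to $O(M\max\{\delta_1,\delta_2\})$ in our normalization; see Theorem 2.1 of [8]. The risk of a large $\delta_2$ is one reason that the forests of [8] do not split on the treatment. Our Theorem 1 sharpens both bounds. The last step of our new estimator is a minimum distance problem over finitely many test functions, as in [9] and Theorem 3 of [10]. The new ingredient is the choice of test functions.

**Nets in place of Rademacher complexities.** Estimation on nets goes back to Le Cam [13] and Birgé [5]. Bartl and Mendelson [2, 3] use chaining to replace Rademacher by Gaussian complexities in regression and uniform mean estimation, and they note that their procedures are not computationally practical. The last row of the table is in the spirit of this literature, and we prove it to locate the threshold. Our main contribution is the first two rows.

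**Lower bounds for optimization oracles.** Such bounds are known in online learning [12, 1]. The closest construction we know is that of Okoroafor [15] for multicalibration, where a random code prevents a weighted empirical risk minimization oracle from revealing planted functions. We also hide the truth among decoys. Our decoys are clusters, and they defeat queries with arbitrary losses. The exchangeability step in the proof is the sampling lemma of geometric optimization [11].

**Fitting random signs.** Fits to random labels are a standard way to measure local complexity [4]. We use the fitted functions themselves. The analysis needs the fact that a random sign polytope contains a large ball intersected with a cube [14], and we prove the version that we use.

## 2 Estimators and Oracles

We observe $n$ independent copies of $Z$, which contains $X$. The map $f\mapsto m(z;f)$ is linear, and $\mathbb E[m(Z;f)]=\langle a_0,f\rangle_2$ on the span of $\mathcal A$. Write $\mathbb E_n$ and $\|\cdot\|_{2,n}$ for the empirical mean and norm. For independent fair signs $\xi_i$, let
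$$\mathcal R(r;\mathcal H)=\mathbb E\sup_{h\in\mathcal H:\ \|h\|_2\le r}\frac1n\sum_{i=1}^n\xi_ih(Z_i).$$
The letters $c,C$ denote positive universal constants that may change between occurrences. We make the usual measurability assumptions, and we assume that the optima defining our estimators are attained.

**Assumption 1.** The functions in $\mathcal A$, $\mathcal F$ and $m\circ\mathcal F$ take values in $[-1,1]$. Moreover,
$$\|m(\cdot;f)\|_2\le M\|f\|_2\ \text{ for all }f\in\mathcal F,\qquad \mathcal R(\delta_1;\mathcal F)\le\delta_1^2,\qquad \mathcal R(\delta_2;m\circ\mathcal F)\le\delta_2^2 .$$

**Assumption 2.** We have $n\ge2$, $\delta_1,\delta_2\in(0,1]$, $1\le M\le\underline\delta^{-1/2}$, and $n\underline\delta^2\ge C_0\log n$ for a sufficiently large universal constant $C_0$.

**Remark 1.** The value $\delta_2=1$ is always admissible, so it amounts to no complexity restriction on $m\circ\mathcal F$. The condition $M^2\underline\delta\le1$ holds whenever the bound of [10] is smaller than the trivial bound of one.

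Throughout, we write
$$d:=n\delta_1^2,\qquad \Delta:=\delta_1+\delta_2+M\underline\delta .$$
Assumption 2 forces both $n$ and $d$ to be large.

Let $\Psi_n(a,f)=\mathbb E_n[m(Z;f)-a(X)f(X)]$. The adversarial estimator of [10], without norm penalties, and Riesz regression [7] minimize over $a\in\mathcal A$ the respective criteria
$$\Phi_n(a)=\max_{f\in\mathcal F}\big\{\Psi_n(a,f)-\|f\|_{2,n}^2\big\},\qquad L_n(a)=\mathbb E_n[a(X)^2-2m(Z;a)].$$

**Definition 1 (Oracle and budget).** A *query of size $L\ge1$* consists of linear functionals $\lambda=(\lambda_1,\dots,\lambda_L)$ and a lower semicontinuous loss $\ell:\mathbb R^{2L}\to\mathbb R$. An *oracle* for $\mathcal A$ is a fixed rule that answers each query with a pair of functions in
$$\operatorname*{arg\,min}_{(a,a')\in\mathcal A^2}\ \ell\big(\lambda(a),\lambda(a')\big).$$
An estimator has *budget $T$* if it accesses $\mathcal A$ only through queries of total size at most $T$. It may be randomized and adaptive, it knows $m,\delta_1,\delta_2,M$, and all its other computation is free. Its output need not lie in $\mathcal A$.

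The functionals may be evaluations $a(X_i)$, moments $m(Z_i;a)$, or any other linear measurements. The loss need not be convex, and it may depend arbitrarily on the data. Queries over pairs include optimization over $\mathcal F$.

**Remark 2 (Existing estimators).** Riesz regression has budget $2n$. For convex $\mathcal A$, the criterion $\Phi_n$ is convex and $1$-Lipschitz in $\|\cdot\|_{2,n}$ on a set of diameter at most one. Projected subgradient descent therefore minimizes it to within $\Delta^2$ in at most $n^2$ steps of cost $3n$ each.

## 3 Fast Convergence Rates

We first sharpen the analysis of the existing estimators.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\epsilon=\inf_{a\in\mathcal A}\|a-a_0\|_2$. Suppose that $\hat a\in\mathcal A$ minimizes $L_n$ to within $\Delta^2$, or that $\mathcal A$ is convex and $\hat a\in\mathcal A$ minimizes $\Phi_n$ to within $\Delta^2$. Then with probability at least $1-Ce^{-n\underline\delta^2}$,*
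$$\|\hat a-a_0\|_2\le C\big(\epsilon+\delta_1+\delta_2+M\underline\delta\big).$$

### 3.1 Rates without the Second Critical Radius

Split the sample into parts $I$ and $J$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$. Write $\mathbb E_I$, $\mathbb E_J$ and $\|\cdot\|_{2,I}$ for the corresponding means and norm. Consider the following estimator.

- Draw $N$ independent vectors $\xi^1,\dots,\xi^N\in\{-1,1\}^I$ of fair signs.
- Fit each by least squares: $f_l\in\arg\min_{f\in\mathcal F}\mathbb E_I[(\xi^l-f(X))^2]$.
- Return
$$\hat a\in\operatorname*{arg\,min}_{a\in\mathcal A}\ \max_{l\le N}\ \big|\mathbb E_J[m(Z;f_l)]-\mathbb E_I[a(X)f_l(X)]\big|.\tag{1}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $a_0\in\mathcal A$.*

*(a) If $\mathcal A$ is convex and $n^2\le N\le e^{d}$, this estimator has budget $(N+1)n$, and with probability at least $1-C/N$,*
$$\|\hat a-a_0\|_2\le C\Big(M\delta_1+\delta_1^2\sqrt{n/\log N}\Big).$$

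*(b) For arbitrary $\mathcal A$, the estimator (1) with a different choice of test functions has budget $e^{Cd}$ and satisfies $\|\hat a-a_0\|_2\le CM\delta_1$ with probability at least $1-Ce^{-d}$.*

**Remark 3 (Why fitted noise works).** Every $h\in\mathcal F$ that is not too small has inner product at least of order $\|h\|_{2,I}\sqrt{\log(N)/n}$ with one of the sign vectors. By the first-order condition, a sign vector and its fit have the same inner product with $h$ up to $O(\delta_1^2)$. The fits therefore detect every error larger than a constant times $\delta_1^2\sqrt{n/\log N}$. The moment is evaluated at only $N$ functions, on fresh data, so the complexity of $m\circ\mathcal F$ never enters.

## 4 A Hard Example

Let $p=10^{10}n^4$, and let $X$ be uniform on $\{-1,1\}^p$, as in a factorial experiment with $p$ binary factors. For $S\subset[p]$, let $\chi_S(x)=\prod_{j\in S}x_j$. Up to scale, $\langle g,\chi_S\rangle_2$ is the interaction effect of the factors in $S$. Define
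$$\psi_w(x)=\sin\big(t\,w^\top x\big),\qquad w\in\{-1,1\}^p,\qquad t=\arcsin(p^{-1/2}).$$

**The functional.** Fix $\tau>0$, draw $w_*$ uniformly, and set $a_0=\tau\psi_{w_*}$. Let $S$ be independent of $X$ and contain each factor independently with probability $1/p$. Call its law $\pi$. The observation is $Z=(X,S,V)$, where
$$V=\frac{\langle a_0,\chi_S\rangle_2}{\pi(S)},\qquad m(Z;g)=V\,\langle g,\chi_S\rangle_2 .$$
Thus $\theta(g)$ is a weighted average of factorial effects. By Parseval's identity, its Riesz representer on all of $L^2$ is $a_0$.

**The space.** Define the cluster
$$\mathcal B(w)=\{\pm\tau\psi_{w'}:\ w'\text{ differs from }w\text{ in at most }100n\text{ coordinates}\}.$$
Draw $w_1,\dots,w_K$ independently and uniformly, and put
$$\mathcal D=\{\pm a_0\}\cup\mathcal B(w_1)\cup\dots\cup\mathcal B(w_K).$$
We take either $\mathcal A=\mathcal D$ or $\mathcal A=\operatorname{conv}\mathcal D$. The latter is a class of neural networks with one hidden layer.

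**The outcome.** For use in Section 6, fix $\rho\in[0,1]$ and draw a fair sign $s$. Add to each observation an outcome $Y\in\{-1,1\}$ with $\mathbb E[Y\mid Z]=g_0(X):=s\rho\,\psi_{w_*}(X)$. Let $\theta_0=\theta(g_0)$.

**Proposition 3.** *Let Assumption 2 hold and let $\tau\le\delta_2/2$.*

*(a) Every realization of the example satisfies Assumption 1 with $M=1$, provided that*
$$\mathcal A=\mathcal D\ \text{ and }\ K\le e^{d/200},\qquad\text{or}\qquad \mathcal A=\operatorname{conv}\mathcal D\ \text{ and }\ \tau\sqrt{\log(2K+2)/n}\le\delta_1^2/4 .$$
*Mean-squared continuity holds on all of $L^2$.*

*(b) Suppose that $K\ge4\cdot10^4\,Te^{n\rho^2}$. For either choice of $\mathcal A$ there is an oracle, depending only on $\mathcal D$, such that all estimators with budget $T$ satisfy*
$$\Pr\big(|\hat\theta-\theta_0|\ge0.4\,\tau\rho\big)\ge0.45\qquad\text{and, if }\rho=0,\qquad \Pr\big(\|\hat a-a_0\|_2\ge\tau/2\big)\ge0.95 .$$
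*The probabilities include the draw of the example.*

Up to sign, each cluster is tiny in the supremum norm, so it adds almost nothing to $\delta_1$ beyond its center. Yet it contains functions that agree with $a_0$ on everything the moments reveal. We show that, given the data, the truth can be enclosed in a cluster that is distributed exactly like the $K$ decoys. A query is therefore no more likely to need the truth than to need any one decoy.

## 5 Computation

Let $\mathcal E_T$ be the infimum of the numbers $e$ for which some estimator with budget $T$ satisfies
$$\Pr(\|\hat a-a_0\|_2\le e)\ge0.9$$
for every distribution, moment and space that obey Assumption 1 with $a_0\in\mathcal A$, and for every oracle. Define $\mathcal E_T^{\rm cvx}$ in the same way, with $\mathcal A$ restricted to be convex. Our main result identifies both quantities.

**Theorem 4.** *Let Assumption 2 hold and let $T\ge n^4$. Then, with universal constants,*
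$$\mathcal E_T^{\rm cvx}\asymp\delta_1+M\underline\delta+\min\Big\{\delta_2,\ \delta_1^2\sqrt{n/\log T}\Big\},$$
*and*
$$\mathcal E_T\asymp\begin{cases}\delta_1+M\underline\delta+\delta_2&\text{if }T\le e^{cn\delta_1^2},\\[2pt] \delta_1+M\underline\delta&\text{if }T\ge e^{Cn\delta_1^2}.\end{cases}$$

Over arbitrary spaces, a single Riesz regression is therefore rate-optimal among all estimators with budget $e^{cn\delta_1^2}$. Over convex spaces, the estimator of [10] is rate-optimal when $\delta_2\le\max\{\delta_1,\delta_1^2\sqrt{n/\log T}\}$, and the estimator of Section 3.1 is rate-optimal otherwise. Substituting $\delta_2=1$ gives the following.

**Corollary 5 (No complexity bound on $m\circ\mathcal F$).** *Let $M=\delta_2=1$, $\delta_1=n^{-\alpha}$ and $T=n^b$, for fixed $0<\alpha<1/2$ and $b\ge4$. For large $n$, with constants depending on $b$,*
$$\mathcal E_T^{\rm cvx}\asymp\min\Big\{1,\ \frac{n^{1/2-2\alpha}}{\sqrt{\log n}}\Big\},\qquad \mathcal E_T\asymp1 .$$
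*With an unlimited budget, both errors are of order $n^{-\alpha}$.*

## 6 Debiasing the Average Moment

An estimator of $\theta_0=\theta(g_0)$, where $g_0=\mathbb E[Y\mid X]$, also sees the outcomes, and it need not estimate $a_0$ at all. The barrier nevertheless persists.

Consider the following model. Assumption 1 holds with $M=1$ and $a_0\in\mathcal A$. The Riesz equation and mean-squared continuity hold on all of $L^2$, and $|Y|\le1$. The estimator is given a fixed pilot $\tilde g$ with $|\tilde g|\le1$ and $\|\tilde g-g_0\|_2\le r_g$.

**Theorem 6.** *Let Assumption 2 hold, with $r_g\le\delta_1\le\delta_2$.*

*(a) Uniformly over the model, with probability at least $0.9$, error $C(n^{-1/2}+r_g\delta_2)$ is attainable with budget $2n$, and error $C(n^{-1/2}+r_g\delta_1)$ is attainable with budget $e^{Cd}$.*

*(b) For every estimator with budget at most $e^{cd}$, there are a problem in the model and an oracle for which $|\hat\theta-\theta_0|\ge c\,r_g\delta_2$ with probability at least $0.45$.*

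*(c) If also $nr_g^2\ge1$ and $r_g\delta_2\le\delta_1^2$, the same conclusion holds with a convex $\mathcal A$ for every estimator with budget at most $e^{nr_g^2}$.*

**Example 1.** Take $r_g=n^{-2/5}$, $\delta_1=n^{-1/5}$ and $\delta_2=n^{-1/20}$. With an unlimited budget, $\theta_0$ is estimable at rate $n^{-1/2}$. Even over convex spaces, every estimator with budget $\exp(n^{1/5})$ has worst-case error at least of order $n^{-9/20}$.

## A Preliminaries

Besides symmetrization, contraction and Bernstein's inequality, we use two standard results [6, 16].

*Talagrand's inequality.* Suppose that $|h|\le4$ and $\|h\|_2\le\sigma$ for all $h\in\mathcal H$. With probability at least $1-e^{-u}$,
$$\sup_{h\in\mathcal H}|(\mathbb E_n-\mathbb E)h|\le C\Big(\mathbb E\sup_{h\in\mathcal H}|\mathbb E_n[\xi h]|+\sigma\sqrt{u/n}+u/n\Big).\tag{2}$$

*Fano's inequality.* Suppose that each of $N$ laws has $\chi^2$-divergence at most $\kappa$ from a common law. Then any rule that identifies the law from $n$ observations has average error probability at least $1-(n\kappa+\log2)/\log N$.

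The next two lemmas are standard in substance. We prove them in the forms that we need.

**Lemma 7.** *Let $\mathcal H$ be symmetric and star-shaped, with range in $[-1,1]$ and $\mathcal R(\delta;\mathcal H)\le\delta^2$. Fix $r\ge\delta$ and a function $b$ of the observation with $|b|\le1$. Each of the following holds with probability at least $1-e^{-n\delta^2}$.*

*(i) $|(\mathbb E_n-\mathbb E)[bh]|\le C\delta(\|h\|_2+\delta)$ for all $h\in\mathcal H$.*

*(ii) $|(\mathbb E_n-\mathbb E)(h-h')^2|\le Cr\delta$ for all $h,h'\in\mathcal H$ with $\|h\|_2,\|h'\|_2\le r$.*

*(iii) $\|h\|_2\le2\max\{\|h\|_{2,n},C\delta\}$ and $\|h\|_{2,n}\le2\max\{\|h\|_2,C\delta\}$ for all $h\in\mathcal H$.*

*Proof.* Since $\mathcal H$ is star-shaped, $\mathcal R(r;\mathcal H)\le r\delta$ for $r\ge\delta$. We use (2) with $u=n\delta^2$, together with contraction.

For (i), apply (2) to $\{bh:\|h\|_2\le\delta\}$ and rescale functions of larger norm. For (ii), use that squaring is $4$-Lipschitz on $[-2,2]$, and take $\sigma=4r$. For (iii), apply (ii) with $h'=0$ and $r$ a large enough multiple of $\delta$ that $Cr\delta\le r^2/2$. Then rescale functions of norm larger than $r$. ∎

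By Jensen's inequality, $n\mathcal R(r;\mathcal H)$ is nondecreasing in the sample size $n$. Hence Lemma 7 applies to $\mathcal F$ on the subsample $I$ with $\delta=2\delta_1$, and each statement then fails with probability at most $e^{-2d}$.

**Lemma 8.** *Under Assumptions 1 and 2, let $r\ge256\,\delta_1$. Any subset of $\{f\in\mathcal F:\|f\|_2\le r\}$ with pairwise distances at least $r/4$ has at most $e^{C_1d}$ elements, for a universal constant $C_1$.*

*Proof.* Put $\bar r=256\,\delta_1$. Rescaling gives $g_1,\dots,g_N\in\mathcal F$ with norms at most $\bar r$ and pairwise distances at least $\bar r/4$. Under hypothesis $j$, attach to $X$ a label $Y\in\{-1,1\}$ with conditional mean $g_j(X)$. The $\chi^2$-divergence from fair labels is at most $\bar r^2$.

Estimate $j$ by maximizing $\mathbb E_n[Yg_k(X)]-\|g_k\|_2^2/2$ over $k$. In the population, this criterion is larger at $j$ than at $k\ne j$ by $\|g_j-g_k\|_2^2/2\ge\bar r^2/32$. An error therefore requires
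$$\max_k|(\mathbb E_n-\mathbb E)[Yg_k]|\ge\bar r^2/64 .$$
By symmetrization, the left side has mean at most $2\bar r\delta_1=\bar r^2/128$. The error probability is thus at most $1/2$, and Fano's inequality gives $\log N\le2n\bar r^2+2\log2$. ∎

## B Proofs from Section 3

### B.1 Proof of Theorem 1

Write $\nu(f)=(\mathbb E_n-\mathbb E)m(Z;f)$. The following lemma uses the second radius only at scales below a multiple of $\delta_1$ when $\delta_1<\delta_2$.

**Lemma 9.** *Under Assumptions 1 and 2, let $0\in\mathcal H$ and $\mathcal H-\mathcal H\subset\mathcal F$. With probability at least $1-3e^{-n\underline\delta^2}$,*
$$|\nu(h)|\le C\Delta(\|h\|_2+\Delta)\qquad\text{for all }h\in\mathcal H .$$

*Proof.* Lemma 7(i) for $m\circ\mathcal F$ and mean-squared continuity give
$$|\nu(f)|\le C\delta_2(M\|f\|_2+\delta_2)\qquad\text{for all }f\in\mathcal F.\tag{3}$$
This proves the claim if $\delta_2\le\delta_1$. Assume now that $\delta_1<\delta_2$, and let $r_j=256\cdot2^j\delta_1$.

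For $v\in\mathcal H$ and $j\ge1$, let $\mathcal N(v,j)$ be a maximal $r_{j-1}$-separated subset of $\{h\in\mathcal H:\|h-v\|_2\le r_j\}$. Its translate by $-v$ lies in $\mathcal F$, so Lemma 8 bounds its size by $e^{C_1d}$.

For each $k\ge1$ with $r_{k-1}<1$, consider the chains $v_k=0$, $v_{j-1}\in\mathcal N(v_j,j)$. There are at most $e^{C_1d(k-j+1)}$ possible links $v_{j-1}-v_j$. Each lies in $\mathcal F$ and has norm at most $r_j$. The number of pairs $(j,k)$ is at most $\log_2^2(1/\delta_1)\le n\le e^d$. Apply Bernstein's inequality with $u=(C_1+2)d(k-j+1)$ and take a union bound. With probability at least $1-2e^{-d}$, all links satisfy
$$|\nu(v_{j-1}-v_j)|\le C\Big(Mr_j\delta_1\sqrt{k-j+1}+\delta_1^2(k-j+1)\Big).$$
Summing over $j$ and using $k^2\delta_1\le r_k$ gives $|\nu(v_0)|\le CM\delta_1r_k$ for every chain.

If $r_{k-1}<\|h\|_2\le r_k$, choose a chain with $\|h-v_j\|_2\le r_j$ for all $j$. If $\|h\|_2\le r_0$, put $v_0=0$. In both cases, $h-v_0\in\mathcal F$ has norm at most $r_0$. Applying (3) to it,
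$$|\nu(h)|\le CM\delta_1\|h\|_2+C\delta_2(M\delta_1+\delta_2)\le C\Delta(\|h\|_2+\Delta).\qquad∎$$

To prove the theorem, put $\bar\Delta=\Delta+\epsilon$ and fix $a_*\in\mathcal A$ with $\|a_*-a_0\|_2\le\bar\Delta$. We have
$$\Psi_n(a_*,h)=\nu(h)-(\mathbb E_n-\mathbb E)[a_*h]+\langle a_0-a_*,h\rangle_2 .$$
For $\mathcal H$ as in Lemma 9, that lemma and Lemma 7(i), (iii) give, with the stated probability,
$$|\Psi_n(a_*,h)|\le C\bar\Delta(\|h\|_{2,n}+\bar\Delta)\qquad\text{for all }h\in\mathcal H.\tag{4}$$

**Riesz regression.** Take $\mathcal H=\mathcal A-a_*$ and $h=\hat a-a_*$. Then
$$\|h\|_{2,n}^2-2\Psi_n(a_*,h)=L_n(\hat a)-L_n(a_*)\le\Delta^2 .$$
By (4), $\|h\|_{2,n}\le C\bar\Delta$.

**Adversarial estimator.** Here $\mathcal F=\mathcal A-\mathcal A$ is convex and symmetric, so we may take $\mathcal H=\mathcal F/2$. By linearity, (4) holds on $\mathcal F$, and hence $\Phi_n(a_*)\le C\bar\Delta^2$. For $f=(a_*-\hat a)/2$,
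$$\Psi_n(a_*,f)+\|f\|_{2,n}^2=\Psi_n(\hat a,f)-\|f\|_{2,n}^2\le\Phi_n(\hat a)\le C\bar\Delta^2 .$$
By (4), $\|f\|_{2,n}\le C\bar\Delta$.

In both cases, Lemma 7(iii) and the triangle inequality finish the proof. ∎

### B.2 Proof of Theorem 2

We will construct test functions $f_1,\dots,f_N\in\mathcal F$, independently of the subsample $J$, such that with high probability
$$\log N\le Cn\gamma^2,\qquad \max_l\|f_l\|_2\le C\delta_1,\qquad \max_l|\mathbb E_I[f_lh]|\ge\frac\gamma2\|h\|_{2,I}-C\delta_1^2\ \text{ for all }h\in\mathcal F.\tag{5}$$
Here $\gamma=\sqrt{\log(N)/(4n)}$ in part (a) and $\gamma=\delta_1$ in part (b). In both cases $\gamma\le\delta_1$.

**Condition (5) suffices.** At $a=a_0$, the $l$-th term of (1) is the absolute value of
$$(\mathbb E_J-\mathbb E)m(Z;f_l)-(\mathbb E_I-\mathbb E)[a_0f_l].$$
Condition on the test functions and apply Bernstein's inequality with $u=\log N+4n\gamma^2$. Except with probability $2e^{-4n\gamma^2}$, the first difference is at most $C(M\delta_1\gamma+\gamma^2)$ in absolute value for all $l$. Lemma 7(i) bounds the second by $C\delta_1^2$.

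The criterion at $\hat a$ is no larger than at $a_0$. Hence $h=\hat a-a_0\in\mathcal F$ satisfies
$$\max_l|\mathbb E_I[f_lh]|\le C(M\delta_1\gamma+\delta_1^2).$$
By (5) and Lemma 7(iii), $\|h\|_2\le C(M\delta_1+\delta_1^2/\gamma)$. This is the claimed bound in both parts.

**Part (a): the signs detect every direction.** Fix $v\in[-1,1]^I$ with $\|v\|_{2,I}\ge\gamma$, and let $E$ be the event $\mathbb E_I[\xi v]\ge\gamma\|v\|_{2,I}/2$. Let $Q$ be the law of independent signs with means $u_i=\gamma v_i/\|v\|_{2,I}\in[-1,1]$.

Under $Q$, the variable $\mathbb E_I[\xi v]$ has mean $\gamma\|v\|_{2,I}$ and variance at most $\|v\|_{2,I}^2/|I|$. Chebyshev's inequality gives $Q(E)\ge1-32/\log N\ge1/2$. By Cauchy–Schwarz, the probability of $E$ under fair signs satisfies
$$\tfrac14\le Q(E)^2\le\Pr(E)\prod_{i\in I}(1+u_i^2)\le\Pr(E)\,N^{1/4}.$$

Now let $v$ range over the points of the grid of mesh $1/n$ in $[-1,1]^I$ that have $\|v\|_{2,I}\ge\gamma$. Since $N\ge n^2$ and $n$ is large, the probability that $E$ fails for some such $v$ and all $N$ sign vectors is at most
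$$(2n+1)^n\exp(-N^{3/4}/4)\le1/N .$$
Outside this event, rounding to the grid shows that every $h\in\mathcal F$ satisfies
$$\max_l|\mathbb E_I[\xi^lh]|\ge\frac\gamma2\|h\|_{2,I}-\frac{\gamma^2}2-\frac2n\ge\frac\gamma2\|h\|_{2,I}-\delta_1^2.\tag{6}$$
The term $\gamma^2/2$ covers the grid points of norm below $\gamma$.

**Part (a): the fits inherit this property.** Apply Lemma 7(i) to the observations $(X_i,\xi_i^l)_{i\in I}$ with $b=\xi^l$. Except with probability $Ne^{-2d}\le1/N$,
$$|\mathbb E_I[\xi^lf]|\le C\delta_1(\|f\|_2+\delta_1)\qquad\text{for all }l\text{ and all }f\in\mathcal F .$$
Since $\mathcal F$ is convex, the fits satisfy
$$\mathbb E_I[(\xi^l-f_l)(h-f_l)]\le0\qquad\text{for all }h\in\mathcal F .$$
Taking $h=0$ gives $\|f_l\|_{2,I}^2\le\mathbb E_I[\xi^lf_l]$. Together with Lemma 7(iii), this yields $\|f_l\|_2\le C\delta_1$ and $\mathbb E_I[\xi^lf_l]\le C\delta_1^2$. Taking $h$ and $-h$ then gives
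$$|\mathbb E_I[(\xi^l-f_l)h]|\le\mathbb E_I[(\xi^l-f_l)f_l]\le C\delta_1^2 .$$
Combined with (6), this proves (5). The estimator makes $N+1$ queries of size $|I|$.

**Part (b).** Let $r=C_2\delta_1$ for a large constant $C_2$. Start with the list $\{0\}$. Repeatedly ask for an $f\in\mathcal F$ with $\|f\|_{2,I}=r$ whose $\|\cdot\|_{2,I}$-distance from every listed function is at least $r$, and add it to the list. Each request is one query of size $|I|$, with a loss that is zero on a closed set and one elsewhere. Stop when no such $f$ exists or the list has more than $e^{C_1d}$ members. The total budget, including (1), is at most $e^{Cd}$.

By Lemma 7(iii), the listed functions have $\|f\|_2\le2r$. By Lemma 7(ii), their squared population distances are at least $r^2-Cr\delta_1\ge r^2/4$. On these events, Lemma 8 shows that the list has at most $e^{C_1d}$ members, so it is maximal.

If $h\in\mathcal F$ and $\|h\|_{2,I}\ge r$, then $h'=rh/\|h\|_{2,I}\in\mathcal F$ is at distance less than $r$ from some nonzero listed $f_l$. This means that $\mathbb E_I[f_lh']>r^2/2$. Therefore $\max_l|\mathbb E_I[f_lh]|\ge r\|h\|_{2,I}/2-r^2/2$ for all $h\in\mathcal F$, which proves (5). ∎

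## C Proofs from Section 4

Expanding $e^{itw^\top x}=\prod_j(\cos t+iw_jx_j\sin t)$ gives
$$\langle\psi_w,\chi_S\rangle_2=\operatorname{Im}(i^{|S|})\,\chi_S(w)\sqrt{\pi(S)}.\tag{7}$$
In particular, the norm of $\psi_w$ does not depend on $w$, and
$$\|\psi_w\|_2^2=\Pr(|S|\text{ is odd})=\tfrac12\big(1-(1-2/p)^p\big)\ge0.43 .$$
We also have $\psi_{-w}=-\psi_w$. If $w$ and $w'$ differ in at most $100n$ coordinates, then $t\le2/\sqrt p$ gives
$$\|\psi_w-\psi_{w'}\|_\infty\le200nt\le\eta:=\frac1{100n}.\tag{8}$$
Note that $\eta\le\delta_1^2/100$.

### C.1 Proof of Proposition 3(a)

By (7), $|V|\le\tau\pi(S)^{-1/2}$. Parseval's identity then gives $\mathbb E[m(Z;f)^2]\le\tau^2\|f\|_2^2$ for every $f$. Also $|m(Z;\tau\psi_w)|\le\tau^2$ for every $w$.

Hence the functions in $\mathcal A$ and $\mathcal F$ are bounded by $2\tau\le1$, and those in $m\circ\mathcal F$ are bounded by $2\tau^2\le\delta_2^2$. The last bound implies $\mathcal R(\delta_2;m\circ\mathcal F)\le\delta_2^2$.

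It remains to bound $\mathcal R(\delta_1;\mathcal F)$. Call $\pm a_0$ and $\pm\tau\psi_{w_j}$ the *centers*. There are at most $2K+2$ of them. By (8), every member of $\mathcal D$ is uniformly within $\tau\eta$ of a center.

**Convex case.** Here $\mathcal F=2\operatorname{conv}\mathcal D$. The maximal inequality for a finite class gives
$$\mathcal R(\delta_1;\mathcal F)\le2\tau\sqrt{2\log(2K+2)/n}+2\tau\eta\le\delta_1^2/\sqrt2+\eta\le\delta_1^2 .$$

**Non-convex case.** Each $f\in\mathcal F$ with $\|f\|_2\le\delta_1$ is uniformly within $\eta$ of a function $r(b-b')$ of norm at most $2\delta_1$, where $r\in[0,1]$ and $b,b'$ are centers. These functions form at most $N=(2K+2)^2$ segments starting at zero, one of which is $\{0\}$. Since $d$ is large, $\log N\le d/64$. Bernstein's maximal inequality, applied to the endpoints of the segments, gives
$$\mathcal R(\delta_1;\mathcal F)\le2\delta_1\sqrt{\frac{2\log N}n}+\frac{\log N}{3n}+\eta\le\delta_1^2.\qquad∎$$

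### C.2 Proof of Proposition 3(b)

Fix the random seed of the estimator. We will also run it on inputs outside the model. Any run that would exceed the budget is stopped and returns zero.

**The oracle.** Call the functions $\tau\psi_w$ *atoms*. A nonempty set $\mathcal C$ of atoms generates a space, which is $\mathcal C$ or $\operatorname{conv}\mathcal C$ according to the case. For each query, let $\operatorname{val}(\mathcal C)$ be its optimal value over that space, and fix an optimal pair.

Order the sets of atoms once and for all, with smaller sets first. The oracle for $\mathcal D$ finds the first $\mathcal C\subset\mathcal D$ with $\operatorname{val}(\mathcal C)=\operatorname{val}(\mathcal D)$ and returns the pair fixed for $\mathcal C$. We say that it *uses* the atoms in $\mathcal C$. By Carathéodory's theorem in $\mathbb R^L$, a query of size $L$ uses at most $2L+2\le4L$ atoms. A whole run therefore uses at most $4T$ atoms.

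If $\mathcal C\subset\mathcal D'\subset\mathcal D$, then $\operatorname{val}(\mathcal D')=\operatorname{val}(\mathcal D)$, and the oracle for $\mathcal D'$ selects the same $\mathcal C$. Induction over the queries gives the following property, valid for any set of atoms.

$(\ast)$ *Deleting atoms that a run does not use leaves the run unchanged.*

**A ghost cluster.** Let $U=S_1\cup\dots\cup S_n$. Since $\mathbb E|U|\le n$, we have $|U|\le100n$ with probability at least $0.99$.

Define $w_0$ by keeping the coordinates of $w_*$ outside $U$ and drawing fresh fair signs on $U$. By (7), the sample $Z_{1:n}$ depends on $w_*$ only through its coordinates in $U$. Hence $w_0$ is uniform and independent of $Z_{1:n}$. Put $\tilde w=sw_0$. Then
$$s,\quad\tilde w,\quad w_1,\ \dots,\ w_K,\quad Z_{1:n}$$
are mutually independent, and $\mathcal B(\tilde w)=\mathcal B(w_0)$. Define
$$\mathcal D^-=\mathcal B(w_1)\cup\dots\cup\mathcal B(w_K),\qquad \mathcal D^+=\mathcal D^-\cup\mathcal B(\tilde w).$$
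If $|U|\le100n$, then $\pm a_0\in\mathcal B(\tilde w)$, so $\mathcal D^-\subset\mathcal D\subset\mathcal D^+$.

Generate ghost outcomes $Y_i'\in\{-1,1\}$ with conditional means $\rho\psi_{\tilde w}(X_i)$, by thresholding the same uniform variables that generate the $Y_i$. By (8),
$$\Pr\big(|U|\le100n,\ Y'_{1:n}\ne Y_{1:n}\big)\le n\eta/2=0.005 .$$

**The ghost is rarely used.** Run the estimator on the data $(Z_i,Y_i')_{i\le n}$ with the oracle for $\mathcal D^+$. Call one of the $K+1$ clusters *pivotal* if the run uses an atom that lies in this cluster and in no other. At most $4T$ clusters are pivotal.

First consider the reference law under which the $Y_i'$ are fair signs, independent of everything else. Under this law, the $K+1$ clusters are exchangeable given the data, and the run depends on them only through their union. So $\mathcal B(\tilde w)$ is pivotal with probability at most $4T/(K+1)$.

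The actual joint law of $(\tilde w,w_{1:K},Z_{1:n},Y'_{1:n})$ has density $\prod_i\big(1+\rho Y_i'\psi_{\tilde w}(X_i)\big)$ with respect to the reference law. This density has second moment at most $e^{n\rho^2}$. By Cauchy–Schwarz,
$$\Pr\big(\mathcal B(\tilde w)\text{ is pivotal}\big)\le\sqrt{4Te^{n\rho^2}/(K+1)}\le0.01 .$$

Thus, with probability at least $0.975$, we have $|U|\le100n$, $Y'_{1:n}=Y_{1:n}$, and all the atoms used lie in $\mathcal D^-$. On this event, $(\ast)$ shows that the runs with $\mathcal D^-$, $\mathcal D$ and $\mathcal D^+$ coincide. The real output then equals the output of the run on $(Z_i,Y_i')_{i\le n}$ with $\mathcal D^-$, which we denote by $\hat\theta^-$ or $\hat a^-$.

**Concluding.** The variable $\hat\theta^-$ is independent of $s$, while $\theta_0=s\tau\rho\|\psi_{w_*}\|_2^2$. Hence $|\hat\theta^--\theta_0|\ge0.43\,\tau\rho$ with probability at least $1/2$. This proves the first claim.

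If $\rho=0$, then $\hat a^-$ is independent of $w_0$. For any fixed function $u$ of unit norm, (7) gives
$$\mathbb E\big[\langle u,\psi_{w_0}\rangle_2^2\big]=\sum_{|S|\text{ odd}}\pi(S)\langle u,\chi_S\rangle_2^2\le1/p .$$
By Markov's inequality, with probability at least $0.99$, the squared distance from $\psi_{w_0}$ to the span of $\hat a^-$ is at least $0.43-0.07=0.36$. By (8), with probability at least $0.965$ we therefore have
$$\|\hat a-a_0\|_2\ge\tau(0.6-\eta)\ge\tau/2.\qquad∎$$

## D Proofs from Sections 5 and 6

### D.1 Proof of Theorem 4

**Upper bounds.** Theorem 1 gives $\mathcal E_T^{\rm cvx}\le\mathcal E_T\le C\Delta$. This implies all the upper bounds when $\delta_2\le\delta_1$, so let $\delta_1<\delta_2$. Theorem 2(b) covers $T\ge e^{Cd}$. For convex spaces, apply Theorem 2(a) with
$$N=\min\{\lfloor T/n\rfloor-1,\ \lfloor e^d\rfloor\}.$$
Then $N\ge n^2$ and $\log N\ge\frac12\min\{\log T,d\}$. Since $\delta_1^2\sqrt{n/d}=\delta_1$, the error is at most $C(M\delta_1+\delta_1^2\sqrt{n/\log T})$. Use whichever of this estimator and Riesz regression has the smaller bound.

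**Lower bounds from the budget.** For convex spaces, apply Proposition 3 with
$$\rho=0,\qquad K=\lceil4\cdot10^4\,T\rceil,\qquad\tau=\min\Big\{\frac{\delta_2}2,\ \frac{\delta_1^2}4\sqrt{\frac n{\log(2K+2)}}\Big\}.$$
By averaging, every estimator has error at least $\tau/2$ with probability at least $0.95$ on some fixed realization of the example. Since $\log(2K+2)\le C\log T$,
$$\mathcal E_T^{\rm cvx}\ge c\min\big\{\delta_2,\ \delta_1^2\sqrt{n/\log T}\big\}.$$
For arbitrary spaces and $T\le e^{d/900}$, take $\rho=0$, $K=\lfloor e^{d/200}\rfloor$ and $\tau=\delta_2/2$. This gives $\mathcal E_T\ge\delta_2/4$.

The two remaining lower bounds use fixed convex spaces, so they hold for every budget. We need two standard facts. A class inside a linear space of dimension $q$ has $\mathcal R(r;\cdot)\le r\sqrt{q/n}$. There is a set $\Omega\subset\{-1,1\}^q$ of size at least $e^{q/8}$ with pairwise Hamming distances at least $q/4$.

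**The term $M\underline\delta$.** Let $q=\lfloor n\underline\delta^2\rfloor$ and $\tau=M\underline\delta/10$. Take $X$ uniform on $[q]$, let $V\in\{-M,M\}$, and set
$$m(Z;f)=Vf(X),\qquad\mathcal A=[-\tau,\tau]^q .$$
Both $\mathcal F$ and $m\circ\mathcal F$ lie in spaces of dimension $q$, and they are bounded by $2M\tau\le1/5$. So Assumption 1 holds.

For $\omega\in\Omega$, let $\mathbb E[V\mid X=j]=\tau\omega_j$. The representer is $\tau\omega$, and these representers are $\tau$-separated. Each law has $\chi^2$-divergence $\underline\delta^2/100$ from the law with $\mathbb E[V\mid X]=0$. By Fano's inequality, every estimator has error at least $\tau/2$ with probability at least $1/2$ for some $\omega$.

**The term $\delta_1$.** Let $q=\lfloor d/2\rfloor$ and $\tau=\delta_1/10$, and let $\mu$ be uniform on $[q]\times\{-1,1\}$. Set
$$m(Z;f)=\tfrac12\int f\,d\mu,\qquad\mathcal A=[0,1]^{2q}.$$
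For $\omega\in\Omega$, let $X$ have density $1+\tau\omega_j\sigma$ at $(j,\sigma)$ with respect to $\mu$. Then $\mathcal F$ has dimension $2q$, the class $m\circ\mathcal F$ consists of constants, and $|m(Z;f)|\le\|f\|_2$. So Assumption 1 holds.

The representers $1/\{2(1+\tau\omega_j\sigma)\}$ lie in $\mathcal A$ and are $\tau/2$-separated in $L^2(\mu)$. Under each law, $\|\cdot\|_2\ge\frac12\|\cdot\|_{L^2(\mu)}$, and the $\chi^2$-divergence from $\mu$ is $\tau^2$. By Fano's inequality, every estimator has error at least $\tau/8$ with probability at least $1/2$ for some $\omega$.

The largest of the applicable lower bounds is at least a third of their sum, which completes the proof. ∎

### D.2 Proof of Theorem 6

**(a)** Fit $\hat a\in\mathcal A$ on the subsample $I$, for which $\min\{2\delta_1,1\}$ and $\min\{2\delta_2,1\}$ are critical radii. By Theorem 1, Riesz regression has error at most $C\delta_2$ with probability at least $0.95$. By Theorem 2(b), budget $e^{Cd}$ gives error at most $C\delta_1$ with the same probability. (If $\delta_1>1/2$, both bounds are trivial.) Set
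$$\hat\theta=\mathbb E_J\big[m(Z;\tilde g)+\hat a(X)(Y-\tilde g(X))\big].$$
Given $\hat a$, the bias of $\hat\theta$ is $\langle a_0-\hat a,\tilde g-g_0\rangle_2$ and its variance is at most $9/|J|$. The Cauchy–Schwarz and Chebyshev inequalities give the claim.

**(b)** Apply Proposition 3 with $\mathcal A=\mathcal D$, $T\le e^{d/900}$ and
$$\tilde g=0,\qquad\rho=r_g/30,\qquad\tau=\delta_2/2,\qquad K=\lfloor e^{d/200}\rfloor .$$
Then $\|\tilde g-g_0\|_2\le r_g$ and $n\rho^2\le d/900$. Since $d$ is large, $K\ge4\cdot10^4\,Te^{n\rho^2}$. The claim follows by averaging over the realizations of the example.

**(c)** Apply Proposition 3 with $\mathcal A=\operatorname{conv}\mathcal D$, $T\le e^{nr_g^2}$ and
$$\tilde g=0,\qquad\rho=r_g,\qquad\tau=\delta_2/16,\qquad K=\lceil4\cdot10^4e^{2nr_g^2}\rceil .$$
Since $nr_g^2\ge1$, we have $\log(2K+2)\le14nr_g^2$. Hence $\tau\sqrt{\log(2K+2)/n}\le r_g\delta_2/4\le\delta_1^2/4$, and both parts of the proposition apply. ∎
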